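# Stability and Basins of Attraction in Extended Dynamic Mode Decomposition: Unregularized Polynomial Dictionaries in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) approximates the Koopman operator by least squares, and its leading eigenvalues and eigenfunctions are used to judge stability and to locate basins of attraction. We justify both uses for the unmodified algorithm, with tensor-product polynomials and uniform samples from a trapping box in any dimension. First, the spectral radius of the EDMD matrix tends to one for a generic analytic map, and for every analytic map without zero Lyapunov exponents. Second, for multistable systems of the latter kind that satisfy an escape condition, the matrix has a spectral gap that is uniform in the size of the dictionary. The eigenvalues outside the gap count the attractors, and their spectral subspace converges to the span of the indicator functions of the basins. Three examples are presented: the Duffing oscillator, cooperative systems, and a system for which the second result fails when the box is replaced by a ball.

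## 1. Introduction

A dissipative system is often observed before it has settled. Initial conditions are spread over a region of state space, each is advanced for a short time, and the long-term behavior must be inferred from these snapshot pairs. EDMD, introduced by Williams, Kevrekidis, and Rowley [1], does this by fitting a linear evolution law to a dictionary of observables. In their study of the Duffing oscillator, the fitted matrix had two eigenvalues near one, and the associated eigenfunctions separated the two basins of attraction.

The convergence of EDMD to a Galerkin method [1] does not explain this. The sampling measure is not invariant, and the Koopman operator has $L^2$ norm larger than one. Nothing evident prevents its Galerkin matrices from having unstable eigenvalues, or from having too many or too few eigenvalues near one. Garcia-Tenorio et al. [9] point out that a nontrivial eigenfunction with eigenvalue one is not guaranteed, and one of their examples produces the eigenvalue $1.07$.

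Three kinds of results are available. Korda and Mezić [2] proved strong convergence of the Galerkin operators, which controls an eigenvalue only when its eigenfunctions have a nonzero weak limit. Spectral convergence has been proved for analytic expanding maps in one dimension [3, 4, 5]. Finally, one can change the algorithm, by testing residuals [6] or using a different projection [7, 8]; approximate invariants are used to partition state space in [10]. To our knowledge, none of these results excludes unstable eigenvalues for general dissipative maps, or shows that ordinary EDMD finds the right number of attractors.

We prove both statements for polynomial dictionaries. The obstacle is that least squares truncates frequencies sharply. Such a truncation is nonlocal, and it can carry an oscillation from a basin boundary back to an attractor, against the dynamics. We show that this transport occurs along coordinate lines, and that for an analytic map *it can occur at most $d$ times in dimension $d$*, however many steps are taken.

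Several tools are borrowed. The semiclassical view of Koopman operators, with smooth truncations, is due to Faure, Roy, and Sjöstrand [11]. Spaces on which Morse–Smale gradient flows have discrete spectrum were constructed by Dang and Rivière [12]. We use instead a weighted version of the spaces of Hajłasz [15], and a perturbation argument in the spirit of Keller and Liverani [13]. The counterexample rests on the Pinsky phenomenon [21].

In Sec. 2 we state the results. Sec. 3 analyzes the projection at high frequencies, Sec. 4 proves stability, and Sec. 5 proves that the basins are recovered. The examples are in Sec. 6, concluding remarks are in Sec. 7, and the weighted estimates are in App. A.

## 2. The Koopman Operator and Polynomial EDMD

### 2.1 The Galerkin Approximation

Let $X=[-1,1]^d$. Throughout, $F$ is real-analytic and injective near $X$, with $\det DF\ne0$ and $F(X)\subset\operatorname{int}X$. The Koopman operator $\mathcal Ku=u\circ F$ has norm at most $J^{1/q}$ on $L^q(X)$, where $J=\sup_X|\det DF|^{-1}$.

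Let $V_N$ be the polynomials of degree at most $N$ in each variable, and $\Pi_N$ the $L^2(X)$-orthogonal projection onto $V_N$. With uniformly distributed data, the large-data limit of the EDMD matrix is [1]
$$K_N=\Pi_N\mathcal K|_{V_N}.$$
The operator $T_N=\mathcal K\Pi_N$ has the same nonzero eigenvalues, with multiplicity, and $\Pi_N$ maps its corresponding spectral subspaces isomorphically onto those of $K_N$.

We fix $\psi\in C_c^\infty(\operatorname{int}X)$ with $0\le\psi\le1$ and $\psi=1$ near $F(X)$, so that $\mathcal K=\mathcal K\psi$.

### 2.2 Stability

A Legendre polynomial of degree $N$ has local frequency about $N/\sqrt{1-x^2}$. If frequencies are divided by $N$, the dictionary therefore occupies the region $\omega\le1$, where
$$\omega_j(x,\xi)=|\xi_j|\sqrt{1-x_j^2},\qquad \omega=\max_j\omega_j .$$
Frequencies are transported by $\hat F(x,\xi)=(F(x),DF(x)^{-T}\xi)$. Consider two hypotheses.

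**(H0)** No $\hat F$-invariant probability measure charges $\{\omega=1\}$.

**(H1)** No $F$-invariant probability measure has a zero Lyapunov exponent.

**Theorem 1.** *Under (H0), the spectral radius of $K_N$ tends to $1$. For every $\varepsilon>0$ there are $C,N_0$ such that*
$$\|K_N^nu\|_{L^2}\le C(1+\varepsilon)^n\|u\|_{L^\infty}\qquad(u\in V_N,\ n\ge0,\ N\ge N_0).$$
*Hypothesis (H0) follows from (H1), and it holds for generic $F$.*

Here "generic" means residual among the admissible maps in the Banach space of bounded holomorphic maps on a fixed bounded complex neighborhood of $X$ that are real on $X$. Chaotic attractors are allowed.

### 2.3 Basins of Attraction

Let $a_1,\dots,a_r$ be the points of finitely many attracting hyperbolic periodic orbits, and let $B_i=\{x:|F^nx-F^na_i|\to0\}$. Choose a small open neighborhood $U$ of the $a_i$ with $F(\bar U)\subset U$, on which $\|DF^n\|\le C\lambda^n$ with $\lambda<1$. Let $\tau(x)$ be the first $n\geq0$ with $F^nx\in U$. A *coordinate segment* is a segment in $X$ parallel to an axis.

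**(H2)** There are $\kappa>1$ and a measurable $W:X\to[1,\infty]$, bounded on compact subsets of $\bigcup B_i$, such that for all $x$, $n$ and all coordinate segments $I$,
$$W(F^nx)\le C\kappa^{-\min(n,\tau(x))}W(x),\qquad \frac1{|I|}\int_IW\le C\inf_IW. \tag{1}$$

One may think of $W$ as a small negative power of the distance to the basin boundary. The first inequality gives $W\ge\kappa^\tau/C$. The second, applied in each variable in turn, gives $W\in L^1(X)$. Hence the basins have full measure.

**Theorem 2.** *Assume (H1) and (H2). There are $s>0$, $\theta_*<1$, $C$ and $N_0$ such that, for $N\ge N_0$:*

*(a) $K_N$ has exactly $r$ eigenvalues, with multiplicity, outside the disc $|z|\le\theta_*$. They are within $CN^{-s}$ of the eigenvalues of the matrix by which $F$ permutes the $a_i$.*

*(b) Their spectral subspace has a basis $\varphi_1,\dots,\varphi_r$ with $\|\varphi_i-1_{B_i}\|_{L^2}\le CN^{-s}$. The convergence is uniform on compact subsets of $\operatorname{int}X\cap\bigcup_j B_j$.*

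*The constants can be chosen to serve for all iterates $F^m$, $m\ge1$, at once.*

In particular, the number of eigenvalues that tend to $1$ is the number of attractors.

## 3. The Projection at High Frequencies

Our aim in this section is to show that long products of projections and Koopman operators are small unless the dynamics keeps frequencies near the truncation. All norms here are $L^2$ norms, and $h=1/N\to0$.

### 3.1 Semiclassical Notation

For $a\in C_c^\infty(\operatorname{int}X\times\mathbb R^d)$, let $\operatorname{Op}(a)$ be its semiclassical quantization, with kernel cut off smoothly to a compact subset of $\operatorname{int}X\times\operatorname{int}X$. We use the standard rules for products, adjoints and changes of variables, valid up to $O(h)$, and the bound $\|\operatorname{Op}(a)\|\le\sup|a|+o(1)$ [14]. These operators are uniformly bounded on every $L^q$.

A bounded sequence $v_N$ has, along a subsequence, a *defect measure* $\mu$, defined by $\|\operatorname{Op}(a)v_N\|^2\to\int|a|^2d\mu$. We pass to subsequences without comment. For compact $E$, the quantity $\mu(E)^{1/2}$ is subadditive in the sequence.

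Call $v_N$ *tame* if it is supported in a fixed compact subset of $\operatorname{int}X$ and $\|v_N\|+h\|\nabla v_N\|$ is bounded. Then $\|(1-\operatorname{Op}(c))v_N\|^2\to\int|1-c|^2d\mu$. In particular, a tame sequence with $\mu=0$ tends to zero.

Let $p_n$ be the orthonormal Legendre polynomials. They are uniformly bounded on compact subsets of $(-1,1)$ [16]. In the variable $x_j$ they are eigenfunctions of $L_j=-\partial_j(1-x_j^2)\partial_j$ with eigenvalues $n(n+1)$, and $h^2L_j$ has symbol $\omega_j^2$. If $\Pi_n^j$ is the projection onto degrees at most $n$ in $x_j$, then $\Pi_n=\prod_j\Pi_n^j$ and
$$\|(1-x_j^2)^{1/2}\partial_j\Pi^j_nf\|\le(n+1)\|f\|,\qquad \|(I-\Pi_n^j)f\|\le n^{-1}\|(1-x_j^2)^{1/2}\partial_jf\|. \tag{2}$$
Fix an integer $A\ge2$, and let $\alpha\in\{1,A\}$.

**Lemma 3.** *If $\operatorname{supp}c\subset\{\omega<\alpha\}$, then $\operatorname{Op}(c)(I-\Pi_{\alpha N})\to0$. If $\operatorname{supp}c\subset\{\omega>\alpha\}$, then $\operatorname{Op}(c)\Pi_{\alpha N}\to0$.*

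*Proof.* In the first case, for every $j$ and $k$,
$$\|(I-\Pi^j_{\alpha N})\operatorname{Op}(c)\|\le\alpha^{-2k}\|(h^2L_j)^k\operatorname{Op}(c)\|\le\sup|c|(\omega_j/\alpha)^{2k}+o(1).$$
In the second case, a partition of unity lets us assume $\omega_j>\alpha$ on $\operatorname{supp}c$ for one $j$. Then $\operatorname{Op}(c)=(h^2L_j)^k\operatorname{Op}(c\,\omega_j^{-2k})+O(h)$, so
$$\|\Pi^j_{\alpha N}\operatorname{Op}(c)\|\le\sup|c|(\alpha/\omega_j)^{2k}+o(1).$$
Let $k\to\infty$ and take adjoints. ∎

### 3.2 Jumps

A *jump* in direction $j$ at level $\alpha$ is allowed at points where $\omega_j=\alpha$. It replaces $(x_j,\xi_j)$ by $(t,\pm\alpha(1-t^2)^{-1/2})$ with $t\in(-1,1)$, and keeps the other variables $(x',\xi')$. Let $\mathcal T_{j,\alpha}\mu$ be obtained by restricting $\mu$ to $\{\omega_j=\alpha\}$ and jumping with $t$ and the sign uniformly distributed.

**Lemma 4.** *If $v_N$ is tame with defect measure $\mu$, then every defect measure $\mu'$ of $\Pi^j_{\alpha N}v_N$ satisfies $\mu'\ll\mu+\mathcal T_{j,\alpha}\mu$.*

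*Proof.* Write $\Pi=\Pi^j_{\alpha N}$, $L=L_j$ and $\Sigma=\{\omega_j=\alpha\}$. Let $Q_n$ project onto $p_n$ in the variable $x_j$, and let $Y=\operatorname{Op}(a)$.

*The commutator.* The third iterated commutator of $L$ with $Y$ is $O(N^3)$. If $\max(m,n)>\alpha N$, then $|m(m+1)-n(n+1)|\ge N|m-n|$, and so $\|Q_mYQ_n\|\le C|m-n|^{-3}$. Hence
$$[\Pi,Y]=\sum_{m\le\alpha N<n}(Q_mYQ_n-Q_nYQ_m) \tag{3}$$
converges in norm, uniformly in $N$.

*A single term.* Fix the differences $m-\alpha N$ and $n-\alpha N$. We claim that the defect measure of $Q_mYQ_nv_N=p_m(x_j)w_N(x')$ is $\ll\mathcal T_{j,\alpha}\mu$.

This measure is the product $\mu_1\otimes\mu_2$ of the defect measures of the two factors. Since $(h^2L-\alpha^2)p_m\to0$ and $p_m$ is locally bounded, $\mu_1$ is carried by $\omega_j=\alpha$ and has an absolutely continuous $x_j$-marginal.

To control $\mu_2$, let $f_N$ be tame with defect measure $\mu_f$. If $c$ vanishes near $\Sigma$, then
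$$\operatorname{Op}(c)=(h^2L-\alpha^2)\operatorname{Op}\big(c/(\omega_j^2-\alpha^2)\big)+O(h),$$
so $Q_n\operatorname{Op}(c)\to0$. Letting $c$ increase to $1$ off $\Sigma$ gives $\limsup\|Q_nf_N\|^2\le\mu_f(\Sigma)$. Now take a symbol $b(x',\xi')$. Its quantization commutes with $Q_m$ and $Q_n$, and with $Y$ up to $O(h)$. Therefore
$$\int|b|^2d\mu_2\le C\limsup\|Q_n\operatorname{Op}(b)v_N\|^2\le C\int_\Sigma|b|^2d\mu ,$$
which proves the claim.

*Conclusion.* Let $E$ be compact and null for $\mu$ and $\mathcal T_{j,\alpha}\mu$. Choose $a=1$ near $E$ with $\int|a|^2d\mu<\varepsilon^2$, and write
$$\Pi v_N=\Pi Yv_N+(1-Y)\Pi v_N-[\Pi,Y]v_N.$$
The first term has norm at most $\varepsilon+o(1)$. The defect measure of the second vanishes near $E$. By (3) and the claim, the third is within $\varepsilon$ of a sequence whose defect measure vanishes on $E$. Thus $\mu'(E)\le4\varepsilon^2$, and $\varepsilon$ is arbitrary. ∎

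A *broken orbit* is a finite sequence of applications of $\hat F$ and jumps, beginning with $\hat F$, in which the jumps that follow any one application of $\hat F$ have distinct directions. The next lemma is the key use of analyticity.

**Lemma 5.** *Fix the starting point of a broken orbit and its list of moves, including directions, levels and signs. If the list contains $d+1$ jumps, the set of parameters $t=(t_1,\dots,t_{d+1})$ for which they are all allowed has measure zero.*

*Proof.* Perform the moves for every $t$, whether or not they are allowed. Since $F(X)\subset X$, the positions are analytic near the *closed* cube $[-1,1]^{d+1}$. Just before the $k$-th jump, the frequency has the form
$$\xi=\zeta_0(t)+\sum_{l<k}(1-t_l^2)^{-1/2}\zeta_l(t),$$
with all $\zeta_l$ analytic near the closed cube. Indeed, $\hat F$ multiplies each $\zeta_l$ by the same invertible matrix. The $k$-th jump, in direction $j$, erases the $j$-th component of each $\zeta_l$ and introduces $\zeta_k=\pm\alpha e_j$.

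That jump is allowed when $\xi_j=\pm\alpha(1-x_j^2)^{-1/2}$. Here $x_j$ is a coordinate of a point of $F(X)$, so the right side is analytic near the closed cube. If the condition holds on a set of positive measure, then for one choice of sign it holds on the whole open cube.

In that case, take $1\le l<k$ and fix the variables other than $t_l$. The function $(1-t_l^2)^{-1/2}(\zeta_l)_j$ then extends analytically across $t_l=1$. Because of the square root, this forces $(\zeta_l)_j\equiv0$.

So the $k$-th jump leaves $\zeta_1,\dots,\zeta_{k-1}$ unchanged, and adds a vector outside their span. By induction $\zeta_1,\dots,\zeta_{d+1}$ are linearly independent in $\mathbb R^d$, which is impossible. ∎

### 3.3 Long Products

A *cutoff* is a fixed linear combination $G$ of $\Pi_N$, $\Pi_{AN}$ and operators $\operatorname{Op}(a)$. It *lives on* a closed set $Z$ if $\operatorname{Op}(c)G\to0$ whenever $\operatorname{supp}c$ misses $Z$ and lies over the interior of $\{\psi=1\}$. Let $\nu(Z,n)$ be the largest number of times that an $n$-step orbit of $\hat F$ visits $Z\cap\{x\in F(X)\}$.

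**Proposition 6.** *Let $m_1,\dots,m_k\ge1$ have sum at most $n$. If more than $(d+1)(\nu(Z,n)+2)$ of the cutoffs $G_0,\dots,G_k$ live on $Z$, then*
$$\|\psi G_0\mathcal K^{m_1}G_1\cdots\mathcal K^{m_k}G_k\|\to0 .$$

*Proof.* We first remove the boundary of the box. Let $\chi=\prod_j\chi_0(x_j)$, where $\chi_0\in C_c^\infty(-1,1)$ takes values in $[0,1]$ and equals $1$ on $[-1+\eta,1-\eta]$.

If $f=\mathcal K^mGg$ with $m\geq 1$ and $\|g\|\le1$, then $\|\nabla f\|\le CN$ by (2). Split $(1-\chi)f=\sum_jf_j$, where $f_j$ is $f$ times a smooth function supported in $|x_j|\ge1-\eta$. By (2),
$$\Pi^j_{\alpha N}f_j=f_j+O(\sqrt\eta)+o(1).$$
The projections in the other variables preserve the support in $x_j$. For small $\eta$ it follows that $\psi G'(1-\chi)f=O(\sqrt\eta)+o(1)$ for every cutoff $G'$. We may therefore replace $G_i$ by $G_i\chi$ for $i<k$, and prove the result for fixed $\eta$.

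Take adjoints. Given a bounded sequence $v_N$, put
$$v^0=\chi G_0^*\psi v_N,\qquad v^i=\chi G_i^*(\mathcal K^{m_i})^*v^{i-1}\quad(0<i<k).$$
These sequences are tame by (2). Call their defect measures $\mu^i$. It suffices to show that $\mu^{k-1}=0$.

The sequence $f=(\mathcal K^{m_i})^*v^{i-1}$ is tame and supported in $F(X)$, with defect measure $\mu\ll\hat F^{m_i}_*\mu^{i-1}$. Applying Lemma 4 to each factor $\chi_0(x_j)\Pi^j_{\alpha N}$ gives $\mu^i\ll\mu+\mathcal J\mu$. Here $\mathcal J$ is the sum of all nonempty compositions of the $\mathcal T_{j,\alpha}$ with distinct directions.

If $G_i$ lives on $Z$, we can replace $f$ by $(1-\operatorname{Op}(c)^*)f$, for any $c$ as in the definition, without changing $\mu^i$. In that case $\mu^i\ll1_Z\mu+\mathcal J\mu$.

Iterating, $\mu^{k-1}$ is absolutely continuous with respect to a finite sum of measures, each obtained by moving $\mu^0$ along broken orbits with a fixed list of moves. By Lemma 5 and Fubini's theorem, the terms with more than $d$ jumps vanish.

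In any other term, the broken orbit consists of at most $d+1$ true orbits. It must visit $Z$ at each index $0<i<k$ at which $G_i$ lives on $Z$ and no jump occurs. There are more than $(d+1)\nu(Z,n)$ such indices, so these terms vanish too. ∎

## 4. Stability of EDMD

In this section we prove Theorem 1. We work in $L^p$ with $p$ large, where $\mathcal K$ is nearly a contraction, and show that the projections cost only a subexponential factor.

### 4.1 Counting Visits

If $Z\cap\{x\in F(X)\}$ is compact and is charged by no $\hat F$-invariant probability measure, then
$$\nu(Z,n)=o(n). \tag{4}$$
Otherwise, the empirical measures of suitable orbits would converge on $X\times(\mathbb R^d\cup\{\infty\})$ to an invariant measure that charges this set. Its restriction to $X\times\mathbb R^d$ is invariant as well.

Under (H1), no invariant measure charges $\{\xi\ne0\}$. Indeed, by Oseledets' theorem, over almost every $x$ each nonzero frequency tends to $0$ or $\infty$, which is incompatible with Poincaré recurrence. In particular, (H1) implies (H0).

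### 4.2 Growth of Powers

Fix $p\ge4$. Let $\sigma$ be smooth and nonincreasing, equal to $1$ on $[0,1-\delta]$ and to $0$ on $[1,\infty)$. Put
$$a=\psi\prod_j\sigma(\omega_j),\qquad S=\operatorname{Op}(a),\qquad R=\Pi_N-S.$$
By Lemma 3, $R$ lives on $Z_\delta=\{1-\delta\le\omega\le1\}$. By Lemma A1 with $W=1$, the operators $\psi\Pi_N$ are uniformly bounded on $L^p$ and $L^{2p}$. By interpolation, any of our products that tends to zero on $L^2$ also tends to zero on $L^p$.

We claim that, with $C_p$ independent of $\delta$ and $m\geq1$,
$$\limsup_N\|(\mathcal KS)^m\|_{L^p}\le C_p\,m^dJ^{m/p}. \tag{5}$$
Changing variables gives $(\mathcal KS)^m=\mathcal K^m\operatorname{Op}(a_m)+o(1)$, where $a_m=\prod_{i<m}a\circ\hat F^{-i}$.

Since $\sigma$ is an average of indicators of intervals $[0,t]$, each function $a_m(x,\cdot)$ is a number in $[0,1]$ times an average of indicators of bounded polytopes with at most $2dm$ facets. Barycentric subdivision splits such a polytope into at most $(2dm)^d$ simplices. The indicator of a simplex is a product of $d+1$ half-space multipliers, each bounded on $L^p$ by M. Riesz's theorem. So $a_m(x,\cdot)$ has multiplier norm at most $C_pm^d$.

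Finally, the kernel of $\operatorname{Op}(a_m)$ concentrates at distance $h$ from the diagonal. We may thus freeze $x$ on small cubes, restrict the input to the doubled cubes, and sum $p$-th powers. The error tends to zero with $h$ and the size of the cubes. This proves (5). It also shows that $\limsup\|\mathcal KR\|_{L^p}\le C_p$.

Given $\varepsilon\in(0,\frac14)$, use (H0) and (4) to choose a large $n$ with $(d+1)(\nu(Z_0,n)+2)\le\varepsilon n$. By compactness, $\nu(Z_\delta,n)=\nu(Z_0,n)$ for small $\delta$. Expand $T_N^n=(\mathcal KS+\mathcal KR)^n$.

The terms with more than $\varepsilon n$ factors $R$ tend to zero by Proposition 6. A term with $k\le\varepsilon n$ such factors contains at most $k+1$ strings $(\mathcal KS)^m$, of total length at most $n$. By (5) and the arithmetic–geometric mean inequality,
$$\limsup_N\|T_N^n\|_{L^p}\le J^{n/p}\sum_{k\le\varepsilon n}\binom nkC_p^{2k+1}\Big(1+\frac n{k+1}\Big)^{d(k+1)}\le\big(J^{1/p}e^{C_p'\varepsilon\log(1/\varepsilon)}\big)^n .$$
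Choose $p$ large and then $\varepsilon$ small. Submultiplicativity and the identity $K_N^n=\Pi_NT_N^{n-1}\mathcal K$ give the bound in Theorem 1. Since $K_N1=1$, the spectral radius tends to $1$.

### 4.3 Generic Maps

If (H0) fails, some orbit of $\hat F$ meets $\{\omega=1\}$ infinitely often. Then one of the following holds:

- $F$ has a non-hyperbolic periodic orbit.
- An orbit segment with distinct base points satisfies $\omega_{j_k}=1$ at $2d+1$ times $0<n_1<\dots<n_{2d+1}$.

Bounding the period or the times, the initial frequency, and the separation of the base points expresses each condition as a countable union of closed sets of maps. We show that these sets have empty interior.

Replace $F$ by $F+\Phi$, where $\Phi$ is a small polynomial map of high degree. By Hermite interpolation, the values and derivatives of $\Phi$ at the base points can be varied independently.

In the second case, varying the derivative at time $n_k-1$ changes $\omega_{j_k}$ at time $n_k$ and changes nothing earlier. The $2d+1$ equations are therefore independent in the variables $(x,\xi,\Phi)$. Since $(x,\xi)$ has only $2d$ components, they have no solution for almost every $\Phi$.

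In the first case, $(x,\Phi)\mapsto(F^qx-x,DF^q(x))$, formed with the perturbed map, is a submersion at points of least period $q$. Non-hyperbolic matrices form a semialgebraic set of positive codimension, so again almost every $\Phi$ is good. This completes the proof of Theorem 1. ∎

## 5. Convergence of the Leading Eigenfunctions

We now prove Theorem 2. We construct a space on which $\mathcal K$ has a spectral gap, and use Proposition 6 to show that the gap survives truncation. Replacing $W$ by $W^{1/4}$, and $\kappa$ accordingly, we assume that $W^4$ satisfies the second inequality in (1).

### 5.1 A Space of Observables

Write $\|f\|_{p,W}=\|f/W\|_{L^p}$. Let $\mathcal B^s$ be the Banach space of functions $u$ that have a *gradient* $g$, meaning that outside a null set
$$|u(x)|\le g(x),\qquad|u(x)-u(y)|\le|x-y|^s\big(g(x)+g(y)\big).$$
The norm is $\|u\|=\inf\|g\|_{p,W}$.

Let $\Lambda>1$ be a Lipschitz constant for $F$. Choose $s\in(0,\frac12)$ with $\Lambda^{2s}\le\kappa$, and put $\theta_0=\max(\Lambda^s/\kappa,\lambda^s)<1$. Then choose $p\ge4$ so that $sp>d$ and
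$$J^{1/p}\max(\theta_0,\kappa^{-1/2})<1.$$
Write $\mathcal B=\mathcal B^s$.

Where $W$ is bounded, elements of $\mathcal B$ are Hölder continuous with exponent $s-d/p$. This follows by comparing averages over dyadic balls [15].

Points within distance $c\Lambda^{-\tau(x)}$ of $x$ lie in the same $B_i$ as $x$. Hence $C\Lambda^{2s\tau}\le C'W$ is a gradient of $1_{B_i}$ with exponent $2s$, and $1_{B_i}\in\mathcal B^{2s}$. It follows that
$$Pu=\sum_iu(a_i)1_{B_i}$$
is a bounded projection on $\mathcal B$. It commutes with $\mathcal K$, and $\mathcal K$ permutes the $1_{B_i}$.

**Lemma 7.** *$\mathcal K$ is bounded on $\mathcal B$, and $\|\mathcal K^n(I-P)\|\le C\theta^n$ for some $\theta<1$.*

*Proof.* For each $n$ there is $\eta_n\in(0,1)$ such that $|x-y|\le\eta_n$ implies
$$|F^nx-F^ny|\le2\min(\|DF^n(x)\|,\|DF^n(y)\|)\,|x-y|.$$
If $g$ is a gradient of $u$, then $2\|DF^n\|^s\,g\circ F^n+\eta_n^{-s}|\mathcal K^nu|$ is therefore a gradient of $\mathcal K^nu$.

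With $t=\min(n,\tau(x))$ we have $\|DF^n(x)\|\le C\Lambda^t\lambda^{n-t}$. By (1), $\|DF^n\|^s\,W\circ F^n\le C\theta_0^nW$. Changing variables gives
$$\|\mathcal K^nu\|\le C(\theta_0J^{1/p})^n\|u\|+C_n\|\mathcal K^nu\|_{p,W}. \tag{6}$$
Since $W\circ F\le CW$, this proves boundedness.

Now let $Pu=0$. Where $\tau\le n/2$, Hölder continuity and $u(a_i)=0$ give $|\mathcal K^nu|\le C\lambda^{(s-d/p)n/2}\|u\|$. Where $\tau>n/2$, we have $W\circ F^n\le C\kappa^{-n/2}W$. Hence $\|\mathcal K^nu\|_{p,W}\le C\theta_1^n\|u\|$ with $\theta_1<1$.

Apply (6) to $\mathcal K^nu$ with a fixed large exponent $n_0$. This gives $\|\mathcal K^{n+n_0}u\|\le\frac12\|\mathcal K^nu\|+C\theta_1^n\|u\|$, and the lemma follows. ∎

### 5.2 The Spectral Gap

By App. A, the operators $\psi\Pi_N$ are uniformly bounded on $\mathcal B$, and
$$\|\psi(I-\Pi_N)P\|\le CN^{-s}. \tag{7}$$

The map $F$ is bounded and holomorphic on a product of Bernstein ellipses. On that set, $|\mathcal Kf|\le C^N\|f\|_{L^2}$ for $f\in V_N$. By (10) in App. A, we can fix $A$ so large that
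$$\|(I-\Pi_{AN})\mathcal K\Pi_Nu\|_{C^1}\le Ce^{-N}\|u\|_{L^2}.$$
In this section put $R=\psi(\Pi_{AN}-\Pi_N)$. For each fixed $n$, we then have on $\mathcal B$
$$T_N^{n+1}=(\mathcal K-\mathcal KR)^nT_N+o(1).$$

The expansion of $(\mathcal K-\mathcal KR)^n$ contains $\binom nk$ terms of the form
$$\pm\mathcal K^{m_0}R\,\mathcal K^{m_1}\cdots R\,\mathcal K^{m_k},\qquad m_0,\dots,m_{k-1}\ge1,\quad m_k\geq0,\quad \sum m_i=n.$$
By Lemma 7 and (7), $\|R\mathcal K^m\|\le C\theta^m+o(1)$. After multiplication by $I-P$ on the left, each term therefore has norm at most $C^{k+1}\theta^n+o(1)$.

Fix $\varepsilon>0$. We claim that, for $n$ large, the terms with $k>\varepsilon n$ tend to zero on $\mathcal B$. By Lemma 3, $\Pi_{AN}-\Pi_N$ lives on $Z=\{1\le\omega\le A\}$, and $\nu(Z,n)=o(n)$ by (H1) and Sec. 4.1. Proposition 6 shows that
$$\mathcal W=R\mathcal K^{m_2}R\cdots\mathcal K^{m_{k-1}}R$$
tends to zero on $L^2$.

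By Lemma A1, $\mathcal W$ is uniformly bounded in the norm $\|\cdot\|_{2p,W^b}$, where $b=(p-1)/(p-2)$. Interpolation with change of measure [19], with parameter $1/b$, shows that $\mathcal W\to0$ in the norm $\|\cdot\|_{p,W}$.

Take $u_N$ from Lemma A2(b), so that $Ru_N=O(e^{-N})\|u\|$. By both parts of that lemma,
$$\|R\mathcal K^{m_1}\mathcal Wu\|\le CN^s\|\mathcal W(u-u_N)\|_{p,W}+o(1)\|u\|=o(1)\|u\|.$$
This proves the claim.

Choosing $\varepsilon$ small and then $n$ large, we obtain
$$\limsup_N\|(I-P)T_N^{n+1}\|\le C\theta^n\sum_{k\le\varepsilon n}\binom nkC^k\le\frac14. \tag{8}$$

### 5.3 The Leading Eigenvalues

Write $T_N$ in blocks $T_{ij}$ with respect to $\operatorname{ran}P\oplus\ker P$. Let $\mathsf M$ be the permutation $\mathcal K|_{\operatorname{ran}P}$. The blocks are uniformly bounded, and (7) gives
$$T_{11}=\mathsf M+O(N^{-s}),\qquad T_{21}=O(N^{-s}).$$
By (8), $\|T_{22}^{n+1}\|\le\frac12$ for large $N$. So the powers of $T_{22}$ decay exponentially, uniformly in $N$.

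The graph of $H:\operatorname{ran}P\to\ker P$ is invariant when
$$H\mathsf M-T_{22}H=T_{21}-H(T_{11}-\mathsf M)-HT_{12}H.$$
The linear map on the left has the uniformly bounded inverse $Y\mapsto\sum_{k\ge0}T_{22}^kY\mathsf M^{-k-1}$. The contraction mapping theorem gives a solution with $\|H\|=O(N^{-s})$.

Thus $T_N$ is similar to a block triangular operator with diagonal blocks
$$T_{11}+T_{12}H=\mathsf M+O(N^{-s}),\qquad T_{22}-HT_{12}=T_{22}+O(N^{-s}).$$
Since $\mathsf M$ is unitary, (a) follows.

For (b), put $\varphi_i=\Pi_N(1_{B_i}+H1_{B_i})$. The $L^2$ estimate follows from $\mathcal B\subset L^2$ and Lemma A2(b). Local uniform convergence follows from (7), which holds for any interior cutoff $\psi$, and the Hölder embedding.

Finally, consider $F^m$. For large $m$, Lemma 7 gives $\|(I-P)\mathcal K^m\Pi_N\|\le\frac14$ directly, and the argument above applies with constants independent of $m$. For the finitely many other $m$, apply Sec. 5.2 to $F^m$ on the same space. This completes the proof of Theorem 2. ∎

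### 5.4 Finite Data

The spectral conclusions of both theorems hold, with probability tending to one, for the matrix computed from $M\ge N^{10d+12}$ independent uniform samples. We have not optimized this exponent.

In an orthonormal basis, the dictionary vector has length $O(N^d)$. By Chebyshev's inequality, the empirical matrix is within $N^{2d+1}M^{-1/2}\le N^{-3d-5}$ of $K_N$ with probability tending to one. On the other hand,
$$(z-K_N)^{-1}=z^{-1}\big(I+\Pi_N(z-T_N)^{-1}\mathcal K\big),\qquad\|\mathcal Kf\|_{C^1}\le CN^{d+1}\|f\|_{L^2}\quad(f\in V_N).$$
After enlarging the discs in the theorems slightly, the resolvent is therefore $O(N^{d+2})$ outside them. A Neumann series shows that the eigenvalue counts are unchanged and that the spectral projections move by $O(N^{-d-1})$.

## 6. Examples

In this section, every orbit converges to one of finitely many hyperbolic fixed points. Invariant measures are then carried by these points, so (H1) holds, and only (H2) must be checked. Let $\Gamma$ be the complement of the basins of the sinks.

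We use the following observation twice. Suppose $\rho:X\to[0,1]$ is continuous, vanishes exactly on $\Gamma$, and satisfies
$$\rho(F^nx)\ge c\min\big(1,\kappa^n\rho(x)\big) \tag{9}$$
with $\kappa>1$. Since $\tau$ is bounded on $\{\rho\ge c\}$, we get $\kappa^\tau\rho\le C$. So every $W=\rho^{-\beta}$ with $\beta>0$ satisfies the first inequality in (1), with $\kappa^\beta$ in place of $\kappa$.

### 6.1 The Duffing Oscillator

**Proposition 8.** *Suppose that, for each non-attracting fixed point $q$, the unstable manifold of $q$ lies in the basins of the sinks, apart from $q$ itself. Then (H2) holds.*

*Proof.* A point near $q$ and off its local stable manifold passes close to a fundamental domain of the unstable manifold, so it lies in a basin. Thus $\Gamma$ coincides near $q$ with the local stable manifold, which is analytic. Every point of $\Gamma$ reaches such a neighborhood in bounded time. Hence $\Gamma$, continued slightly beyond $X$ by taking its preimage, is a closed analytic submanifold.

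Let $\rho$ be the distance to it, capped at $1$. Near $q$, $\rho$ is comparable to the unstable coordinate, which grows geometrically until the orbit enters a fixed compact subset of the basins. This gives (9).

Locally, $\rho^2$ is comparable to an analytic function $G$. Brudnyi's inequality [20] states that, for $G$ holomorphic near a closed complex ball, there is $D$ such that
$$\sup_I|G|\le(4|I|/|E|)^D\sup_E|G|$$
for every real segment $I$ in the ball and every measurable $E\subset I$. Applied to sublevel sets, this gives the second inequality in (1) for $W=\rho^{-\beta}$, with $\beta$ small, on short segments. Long segments are chains of boundedly many overlapping short ones. ∎

The system studied in [1] is $\ddot x=-\frac12\dot x+x-x^3$. Its energy $E=\frac12\dot x^2-\frac12x^2+\frac14x^4$ decreases, so every orbit converges to an equilibrium. The unstable branches of the saddle have $E<0$ and converge to the two spirals. Proposition 8 therefore applies whenever the box is trapping.

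The box $[-2,2]^2$ is trapping for all sufficiently long sampling intervals, because its points all enter $\{E<1/10\}$. For an arbitrary sampling interval, the disc $\{E\le1\}$ is mapped into its interior. A conformal map from a square onto this disc, restricted to a slightly smaller square, gives coordinates in which our assumptions hold.

In either setting, polynomial EDMD has exactly two eigenvalues near one and a uniform gap below them, and the two eigenfunctions recover the basins.

### 6.2 Cooperative Systems

Connections between saddles are allowed if the system is monotone. The next result covers the time-$\Delta t$ maps of irreducible cooperative differential equations.

**Proposition 9.** *If all entries of $DF$ are positive on $X$, then (H2) holds.*

*Proof.* We use the $\ell^1$ norm. There is $\kappa>1$ such that $|DF^n(x)v|\ge c\kappa^n|v|$ whenever $v\ge0$ and $\tau(x)\ge n$. Otherwise, a limit of empirical measures for the action on nonnegative directions would be an invariant measure over $X\setminus U$ with nonpositive growth rate. Such a measure is carried by Perron vectors of non-attracting fixed points, whose Perron roots exceed one.

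Let $I$ be a coordinate segment and $m=\min_I\tau$. The curve $F^n(I)$ is increasing, so its length $l_n$ is at most $2d$. In particular $m<\infty$. Choose $\eta>0$ so that $\tau$ is bounded on the $\eta$-neighborhood of $U$, and let $n_0$ be the first $n$ with $l_n\ge\eta$, or $\infty$ if there is none.

If $n_0>m$, then $\tau\le m+C$ on $I$.

If $n_0\le m$, then $l_n\le C\kappa^{n-n_0}$ for $n\le n_0$. Corresponding entries of $DF$ along $F^n(I)$ agree up to a factor $e^{Cl_n}$, and $\sum_{n<n_0}l_n\le C$. The speed of $F^{n_0}$ along $I$ is therefore at least $c/|I|$. Where $\tau\ge m+k$, the speed of $F^{m+k}$ is at least $c\kappa^k/|I|$.

Since $l_{m+k}\le2d$, in both cases
$$|\{x\in I:\tau(x)\ge m+k\}|\le C\kappa^{-k}|I|.$$
Thus $W=\kappa^{\tau/2}$ satisfies (H2). ∎

### 6.3 The Choice of the Dictionary

Polynomials of bounded total degree on a ball are also a complete dictionary. We show that Theorem 2, with its uniformity in the sampling interval, is false for them when $d\ge3$.

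Let $e=d^{-1/2}(1,\dots,1)$ and consider
$$\dot x=-\big(|x|^2-\tfrac19\big)\big(|x|^2-\tfrac49\big)x+|x|^2e-(x\cdot e)x .$$
The radius has stable values $0$ and $\frac23$ and the unstable value $\frac13$. The direction $\hat x=x/|x|$ obeys $d\hat x/dt=|x|(e-(\hat x\cdot e)\hat x)$. There are five equilibria, all hyperbolic. The sinks are $a_1=0$ and $a_2=\frac23e$, and $B_1=\{|x|<\frac13\}$. Let $F$ be a time map long enough that $F(X)\subset\operatorname{int}X$. It also maps the unit ball into itself.

**Theorem 10.** *On the cube, $F$ satisfies (H1) and (H2). On the unit ball, with uniform sampling and polynomials of total degree at most $N$, the EDMD matrix of $F^m$ converges as $m\to\infty$ to a matrix with eigenvalues $1$, $z_N$ and $0$, where*
$$\limsup_N N^{-(d-3)/2}\,|z_{N+2}-z_N|>0.$$
*Thus $z_N$ diverges if $d=3$ and is unbounded if $d\ge4$.*

*Proof.* The set $\Gamma$ is the union of the sphere $|x|=\frac13$ and the ray $\{-te:t\ge\frac13\}$. Let $\rho_1=\big||x|^2-\frac19\big|$, and let $\rho_2$ be the distance to the ray.

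The radial equation gives (9) for $\rho_1$. For $|x|\ge\frac14$, $\rho_2$ is comparable to $|\hat x+e|+(\frac13-|x|)_+$, and each summand grows exponentially while it is small. The region $|x|<\frac14$ is forward invariant, and $\rho_2\geq\frac1{12}$ there. So (9) holds for $\rho=\min(1,\rho_1,\rho_2)$.

On a coordinate line, $\rho_1$ is the modulus of a quadratic polynomial. Since the ray is not parallel to an axis, $\rho_2$ is comparable to $|t-t_0|+\rho_2(t_0)$, where $t_0$ minimizes it. Small negative powers of both functions satisfy the second inequality in (1), and so does their maximum. This proves (H2).

Let $\Pi$ be the projection on the ball. By dominated convergence, the EDMD matrix of $F^m$ tends to $\Pi P$. Its nonzero eigenvalues are those of the matrix with entries $(\Pi1_{B_j})(a_i)$, whose rows sum to one. Hence
$$z_N=(\Pi1_{B_1})(0)-(\Pi1_{B_1})(a_2).$$

In the variable $t=2|x|^2-1$, the function $\Pi1_{B_1}$ is a partial sum $\sum_{n\le N/2}c_nq_n(t)$. The $q_n$ are the orthonormal Jacobi polynomials for the weight $(1+t)^{d/2-1}$. Rodrigues' formula and Darboux's asymptotics [16] give
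$$c_n=Cn^{-1}\cos(n\vartheta+\gamma)+O(n^{-2}),\qquad C\ne0,\quad\cos\vartheta=-\tfrac79.$$
Moreover, $|q_n(-1)|\asymp n^{(d-1)/2}$, while $q_n$ is bounded at the interior point corresponding to $a_2$. The cosine does not tend to zero, and the result follows. ∎

## 7. Conclusions

We have shown that EDMD with tensor-product polynomials needs no regularization to be asymptotically stable, both for generic analytic maps and for all those without zero Lyapunov exponents. For multistable systems it has a uniform spectral gap, counts the attractors, and recovers their basins from polynomially many samples. Both results rest on the bound of $d$ on the number of nonlocal jumps. The example on the ball shows that completeness of the dictionary is not enough.

Several questions are not settled here. We do not know whether (H2) can be dropped for all Morse–Smale systems, or (H0) for all analytic maps. Theorem 2 makes no claim about the eigenvalues inside the disc $|z|\le\theta_*$. Theorem 10 uses sampling intervals that grow with $N$. Finally, the thin plate splines used for the Duffing oscillator in [1] require a different analysis.

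## Appendix A. Weighted Estimates

Here $W\geq1$, $W^4\in L^1(X)$, and $W^4$ satisfies the second inequality in (1). The function $\psi$ is any element of $C_c^\infty(\operatorname{int}X)$. Functions on $X$ are extended to $\mathbb R^d$ by reflection, and $\mathcal M$ is the Hardy–Littlewood maximal operator.

We use the classical fact that, if $f$ is holomorphic on a product of Bernstein ellipses with parameter $\varrho$, and $1<\varrho_1<\varrho$, then
$$\|(I-\Pi_n)f\|_{C^1(X)}\le C\varrho_1^{-n}\sup|f|. \tag{10}$$

**Lemma A1.** *Let $q>2$ and $b>0$ satisfy $2bq/(q-2)\le4$. Then $\|f\|_{L^2}\le C\|f\|_{q,W^b}$, and $\mathcal M$ and $\psi\Pi_n$ are bounded in the norm $\|\cdot\|_{q,W^b}$, uniformly in $n$.*

This covers $(q,b)=(p,1)$ and $(2p,(p-1)/(p-2))$ for $p\ge4$.

*Proof.* The first claim is Hölder's inequality. By Fubini's theorem, it is enough to prove the others on a coordinate line.

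There $W^{bq'}$ is an $A_1$ weight, so $W^{-bq}$ is an $A_q$ weight, with uniform constants. The maximal operator and the Hilbert transform $\mathcal H$ are bounded on $L^q$ with an $A_q$ weight [18]. Following Pollard [17], we use the Christoffel–Darboux formula
$$\Pi_nf=\gamma_n\big(p_{n+1}\mathcal H(p_nf)-p_n\mathcal H(p_{n+1}f)\big),\qquad\gamma_n=O(1).$$
Since the $p_n$ are bounded in the interior, this handles the part of $f$ in an interior interval slightly larger than $\operatorname{supp}\psi$. For $x\in\operatorname{supp}\psi$, the remaining part contributes at most
$$C\|f\|_{L^2}\le C\|W^b\|_{L^{2q/(q-2)}}\|f\|_{q,W^b}\le CW(x)^b\|f\|_{q,W^b},$$
where all norms are taken on the line. ∎

**Lemma A2.** *(a) $\|\psi\Pi_nf\|_{\mathcal B}\le Cn^s\|f\|_{p,W}$.*

*(b) For $u\in\mathcal B$ there is $u_N$ such that, for $n\ge N$,*
$$\|u_N\|\le C\|u\|,\qquad\|u-u_N\|_{p,W}\le CN^{-s}\|u\|,\qquad\|(I-\Pi_n)u_N\|_{C^1}\le Ce^{-N}\|u\|.$$
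*If $u\in\mathcal B^{2s}$, then also $\|u-u_N\|\le CN^{-s}\|u\|_{\mathcal B^{2s}}$.*

*Proof.* (a) Let $f_n=\Pi_nf$, and take an interior cutoff $\tilde\psi$ equal to $1$ near $\operatorname{supp}\psi$. After the substitution $x_j=\cos\vartheta_j$, $f_n$ is a trigonometric polynomial, so it is reproduced by convolution with a Schwartz kernel at scale $1/n$. Together with $\|f_n\|_\infty\le Cn^d\|f\|_{L^2}$, this gives
$$|\nabla f_n|\le Cn\,\mathcal M(\tilde\psi f_n)+C\|f\|_{L^2}\quad\text{on }\operatorname{supp}\psi .$$
Every smooth $w$ satisfies $|w(x)-w(y)|\le C|x-y|(\mathcal M|\nabla w|(x)+\mathcal M|\nabla w|(y))$ [15]. Separating the cases $|x-y|\le1/n$ and $|x-y|>1/n$ shows that $C(n^s|w|+n^{s-1}\mathcal M|\nabla w|)$ is a gradient of $w$. Take $w=\psi f_n$ and apply Lemma A1.

(b) Let $\phi$ be a Schwartz function of integral one whose Fourier transform is supported in $|\xi|\le c_0$. Put $u_N=N^d\phi(N\cdot)*u$. If $g$ is a gradient of $u$, then $C\mathcal Mg$ is a gradient of $u_N$, and $|u-u_N|\le CN^{-s}\mathcal Mg$. This gives the first two estimates.

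The function $u_N$ is a trigonometric polynomial with frequencies at most $c_0N$. For small $c_0$, it is bounded by $Ce^N\|u\|$ on the Bernstein ellipses with parameter $10$. The third estimate follows from (10).

For the last claim, apply the same pointwise bounds with exponent $2s$, and use $\min(N^{-2s},|x-y|^{2s})\le N^{-s}|x-y|^s$. ∎

Writing $\psi\Pi_Nu=\psi u_N+\psi\Pi_N(u-u_N)+O(e^{-N})\|u\|$ now shows that $\psi\Pi_N$ is uniformly bounded on $\mathcal B$. The last claim of (b), applied to $u=1_{B_i}$, then gives (7).
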